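# The Cost of Removing the Convex Hull from a Minimax Theorem for Set-Valued Mappings under Cone-Convexities

Claude

*Autonomous unpublished manuscript*

We study the minimax inclusion of Lin, Ansari, and Lai for set-valued mappings that are above-convex-like in one variable and below-concave-like in the other, under their compactness, semicontinuity, and domination hypotheses. The inclusion needs an error term: for values of order width at most $\omega$, the optimal error is $\omega$. We determine asymptotically how this error grows when the convex hull is removed. For the componentwise order of $\mathbb R^d$, it remains $\omega$ exactly when $d\le2$, and it always lies between $(\sqrt d-1)^2\omega$ and $d\omega$. The lower bounds come from continuous segment-valued mappings on polytopes. Convex combinations of a fixed number of points still leave an error linear in $d$, and in $\ell^\infty$ they admit no finite error factor.

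## 1. Introduction

Fan [1] showed that a minimax theorem needs no linear structure on the strategy sets. For vector-valued functions, Ferro [2, 3] replaced the minimax equality by inclusions between sets of efficient values, and set-valued versions followed in [4–6]. These results compare
$$
M(F)=\operatorname{Max}\bigcup_{y\in Y}\operatorname{Min}_wF(X,y)
\quad\text{with}\quad
\Gamma(F)=\bigcup_{x\in X}\operatorname{Max}_wF(x,Y). \tag{1.1}
$$
Lin, Ansari, and Lai [7] state two such inclusions. Their Theorem 4.5 assumes that $F$ is *below*-concave-like in $y$ and asserts that $M(F)\subset\operatorname{co}\Gamma(F)+C$, where $C$ is the ordering cone. Their Theorem 4.9 assumes an *above*-concavity and asserts the inclusion without the convex hull. Later work relaxes continuity or uses several mappings [8–10]. We know of no result that measures what the hull contributes.

Theorem 4.5 of [7] needs a correction, because it fails for a constant mapping whose value is a segment. If the values have width at most $\omega$ in a direction $e\in\operatorname{int}C$, a shift by $\omega e$ repairs it in every finite dimension. We ask for the least $K=K(d,r)$ such that the hypotheses of that theorem, for the componentwise order of $\mathbb R^d$, imply
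$$
M(F)+K\omega e\subset\operatorname{co}_r\Gamma(F)+C. \tag{1.2}
$$
Here $\operatorname{co}_r$ allows convex combinations of at most $r$ points, so $r=1$ means that there is no hull. We prove that
$$
(\sqrt d-1)^2\le K(d,1)\le d,\qquad K(d,r)\ge\frac d{8r^2}-1,\qquad K(d,1)=1\iff d\le2. \tag{1.3}
$$
The first lower bound is the main result: removing the hull multiplies the error by $(1-o(1))d$. The mappings that prove it also satisfy the hypotheses of [7, Theorem 4.9], except that their concavity is of the below type.

Section 2 fixes the notation. Section 3 describes the class of mappings and draws consequences from their cone-convexities. The upper bounds are proved in Section 4, and the examples are constructed in Section 5.

## 2. Preliminaries

Let $Z\neq\{0\}$ be a real Hausdorff topological vector space, $C\subset Z$ a closed convex pointed cone, and $e\in\operatorname{int}C$. We write $z\le z'$ if $z'-z\in C$, and $z\ll z'$ if $z'-z\in\operatorname{int}C$. Let $S$ be the set of continuous linear functionals $\xi$ that are nonnegative on $C$ and satisfy $\xi(e)=1$. By separation,
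$$
z\le z'\iff \xi(z)\le\xi(z')\quad\forall\xi\in S. \tag{2.1}
$$
The simplex of probability vectors on a finite set $A$ is $\Delta_A$, and $\Delta_n=\Delta_{\{1,\dots,n\}}$. Semicontinuity has its usual meaning in terms of open sets. We abbreviate $\bigcup_{y\in Y}F(x,y)$ to $F(x,Y)$, and similarly for $F(X,y)$.

**Definition 2.1** (see [2, 7]). A point $z\in A\subset Z$ belongs to $\operatorname{Max}A$ if no other $z'\in A$ satisfies $z\le z'$. It belongs to $\operatorname{Max}_wA$ if no $z'\in A$ satisfies $z\ll z'$. Reversing the order defines $\operatorname{Min}A$ and $\operatorname{Min}_wA$.

**Lemma 2.2** (see [7, Lemma 2.2]). *Every nonempty compact $A\subset Z$ is contained in both $\operatorname{Min}A+C$ and $\operatorname{Max}A-C$.*

In particular, $A+C=\operatorname{Min}A+C$ for compact $A$. For this reason we omit the operation $\operatorname{Min}$ that appears on the right-hand sides in [7].

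**Theorem 2.3** (Kakutani fixed-point theorem [11]). *A mapping $\Delta_n\rightrightarrows\Delta_n$ with closed graph and nonempty convex values has a fixed point.*

**Theorem 2.4** (Minkowski–Radon theorem, see [12]). *If $\zeta$ is the centroid of a compact convex set $B$ of dimension $n\ge1$, then $\zeta+(\zeta-\xi)/n\in B$ for every $\xi\in B$.*

## 3. Cone-Convexities and Width

**Definition 3.1.** Let $X,Y$ be nonempty compact Hausdorff spaces. Let $F:X\times Y\rightrightarrows Z$ have nonempty compact values, and let it be upper semicontinuous on $X\times Y$ and lower semicontinuous in $x$. We call $F$ *admissible* if the following conditions hold.

(i) $F$ is *below-$C$-concave-like* in $y$: for $y_1,y_2\in Y$ and $\lambda\in[0,1]$, some $y'\in Y$ satisfies
$$
F(x,y')\subset\lambda F(x,y_1)+(1-\lambda)F(x,y_2)+C\quad\forall x\in X. \tag{3.1}
$$

(ii) $F$ is *above-$C$-convex-like* in $x$: for $x_1,x_2\in X$ and $\lambda\in[0,1]$, some $x'\in X$ satisfies
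$$
F(x',y)\subset\lambda F(x_1,y)+(1-\lambda)F(x_2,y)-C\quad\forall y\in Y. \tag{3.2}
$$

(iii) $M(F)\subset\operatorname{Min}_wF(X,y)+C$ for every $y\in Y$.

These are the hypotheses of [7, Theorem 4.5]. As in [1], the points $x'$ and $y'$ do not depend on the other variable; this is also how the hypotheses are used in [7, (4.19)]. On convex sets, one speaks of *below-$C$-concavity* and *above-$C$-convexity* when $y'$ and $x'$ are the corresponding convex combinations.

Our main examples also satisfy the additional hypothesis of [7, Theorem 4.9]:

(iv) For every continuous increasing $h:Z\to\mathbb R$ and every $y\in Y$, some $x_y\in X$ satisfies
$$\max h(F(x_y,y))\le\sup_{y'\in Y}\min h(F(X,y')).$$

**Definition 3.2.** A mapping $F$ has *width at most* $\omega$ if $z\le z'+\omega e$ whenever $z,z'$ belong to the same value of $F$. Let $K_r(C,e)$ be the infimum of the numbers $K\ge0$ for which (1.2) holds for all $\omega>0$ and all admissible $F$ of width at most $\omega$, with $\inf\emptyset=\infty$. For $C=\mathbb R^d_+$ and $e=(1,\dots,1)$, we denote it by $K(d,r)$.

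**Example 3.3.** The constant mapping $F(x,y)=[0,\omega]e$ is admissible, with $M(F)=\{0\}$ and $\Gamma(F)=\{\omega e\}$. Thus Theorems 4.1 and 4.5 of [7] do not hold as printed. A shift of at least $\omega e$ is needed even with the full convex hull, and $K_r(C,e)\ge1$.

Adding (iv) does not remove the need for a shift. On $[0,1]^2$, the scalar mapping $F(x,y)=[0,|x-y|]$ satisfies (i)–(iv), while $M(F)=\{0\}$ and $\Gamma(F)=[1/2,1]$.

For $\xi\in S$, put
$$
h_\xi(x,y)=\max\xi(F(x,y)),\qquad m_\xi(x)=\max\xi(F(x,Y)). \tag{3.3}
$$
The point $x'$ in (3.2) satisfies
$$
h_\xi(x',y)\le\lambda h_\xi(x_1,y)+(1-\lambda)h_\xi(x_2,y)\quad\forall\xi\in S,\ y\in Y. \tag{3.4}
$$

**Lemma 3.4.** *Assume the compactness and semicontinuity conditions of Definition 3.1.*

(a) *The sets $G=\{(x,z):z\in F(x,Y)\}$ and $\Gamma(F)$ are compact. The functions $h_\xi(\cdot,y)$ and $m_\xi$ are continuous.*

(b) *For $\xi\in S$ and $\varepsilon>0$, there are $y_1,\dots,y_n\in Y$ such that $\max_i h_\xi(x,y_i)>m_\xi(x)-\varepsilon$ for all $x\in X$.*

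*Proof.* (a) The graph of $F$ is compact, and $G$ is a projection of it. Hence $x\mapsto F(x,Y)$ is upper semicontinuous with compact values. It is also lower semicontinuous, being a union of lower semicontinuous mappings. The continuity of $h_\xi(\cdot,y)$ and $m_\xi$ follows from that of $F(\cdot,y)$ and $F(\cdot,Y)$.

Suppose that $(x,z)\in G$ and $z\notin\operatorname{Max}_wF(x,Y)$. For some $\delta>0$, the set $F(x,Y)$ meets $z+\delta e+\operatorname{int}C$. For $(x',z')\in G$ near $(x,z)$, the set $F(x',Y)$ meets the same open set, and $z'\ll z+\delta e$. Thus $z'\notin\operatorname{Max}_wF(x',Y)$. It follows that $\Gamma(F)$ is the projection of a closed subset of $G$.

(b) The open sets $\{x:h_\xi(x,y)>m_\xi(x)-\varepsilon\}$, $y\in Y$, cover $X$. □

The next proof uses the separation method of Borwein and Zhuang [13].

**Lemma 3.5.** *Let $F$ be admissible of width at most $\omega$, and suppose that $0\in M(F)$.*

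(a) *For $y_1,\dots,y_n\in Y$ and $\nu\in\Delta_n$, some $x\in X$ satisfies $\sum_i\nu_i h_\xi(x,y_i)\le\omega$ for all $\xi\in S$.*

(b) *For $\xi_0,\xi_1\in S$ and $s\in[0,1]$, some $x\in X$ satisfies $(1-s)h_{\xi_0}(x,y)+sh_{\xi_1}(x,y)\le\omega$ for all $y\in Y$.*

*Proof.* (a) By (i) and induction, there is $y'\in Y$ with
$$
F(x,y')\subset\sum_i\nu_iF(x,y_i)+C\quad\forall x\in X. \tag{3.5}
$$
By (iii), some $F(x,y')$ meets $-C$. For this $x$ there are $z_i\in F(x,y_i)$ with $\sum_i\nu_iz_i\le0$. Now use $h_\xi(x,y_i)\le\xi(z_i)+\omega$.

(b) Put $H=(1-s)h_{\xi_0}+sh_{\xi_1}$, and fix $y_1,\dots,y_n$. The set $\{(H(x,y_i))_i:x\in X\}+\mathbb R^n_+$ is closed, and it is convex by (3.4). If it did not contain $(\omega,\dots,\omega)$, separation would give $\nu\in\Delta_n$ with $\sum_i\nu_iH(x,y_i)>\omega$ for all $x$, contrary to (a). So the compact sets $\{x:H(x,y)\le\omega\}$, $y\in Y$, have the finite intersection property. □

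Since $X$ has no linear structure, we make continuous selections in its finite-dimensional images.

**Lemma 3.6.** *Let $P\subset\mathbb R^N$ be nonempty and compact, with $P+\mathbb R^N_+$ convex, and let $T$ be a compact metric space. Let $\varphi:T\times\mathbb R^N\to\mathbb R$ be continuous, and convex and componentwise nondecreasing in its second argument. Suppose that $\min_P\varphi(t,\cdot)\le0$ for all $t$. Then, for each $\varepsilon>0$, there is a continuous $a:T\to P$ with $\varphi(t,a(t))<\varepsilon$ for all $t$.*

*Proof.* Put $E(a)=\sum_i\exp a_i$, and choose $\delta>0$ with $\delta\max_PE<\varepsilon$. The function $\varphi(t,\cdot)+\delta E$ is strictly convex and nondecreasing. If it had two minimizers on $P$, a point of $P$ below their midpoint would have a smaller value. Hence it has a unique minimizer $a(t)$, and $\varphi(t,a(t))<\varepsilon$. If $t_n\to t$, every cluster point of $a(t_n)$ is a minimizer for $t$. Therefore $a(t_n)\to a(t)$. □

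By (3.4), the image of $X$ under any finite list of the functions $h_\xi(\cdot,y)$ satisfies the assumptions on $P$.

## 4. Minimax Theorems for Set-Valued Mappings of Bounded Width

We begin with two situations in which the shift of Example 3.3 suffices. In each proof of this section we fix a point of $M(F)$ and translate $F$ so that this point is $0$.

**Theorem 4.1.** *Let $F$ be admissible of width at most $\omega$.*

(a) *We have $M(F)+\omega e\subset\operatorname{cl}(\operatorname{co}\Gamma(F)+C)$. The closure can be omitted if $\dim Z<\infty$.*

(b) *If $\dim Z\le2$, then $M(F)+\omega e\subset\Gamma(F)+C$.*

*Proof.* (a) Suppose that $\omega e$ lies outside the closed convex set on the right. Then so does $(\omega+\varepsilon)e$ for some $\varepsilon>0$. The set has interior points and is stable under addition of $C$, so separation gives $\xi\in S$ with $\xi\ge\omega+\varepsilon$ on $\Gamma(F)$. However, Lemma 3.5(b) provides $x$ with $m_\xi(x)\le\omega$, and $\operatorname{Max}_wF(x,Y)$ is nonempty. This is a contradiction. In finite dimension, $\operatorname{co}\Gamma(F)$ is compact, so its sum with $C$ is closed.

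(b) Here $S$ is a segment $[\xi_0,\xi_1]$, possibly a point. Fix $\varepsilon>0$, and take $y_1,\dots,y_n$ from Lemma 3.4(b) for $\xi_0$. By Lemma 3.5(b), we can apply Lemma 3.6 with $T=[0,1]$ and
$$
P=\{(h_{\xi_j}(x,y_i))_{j,i}:x\in X\},\qquad
\varphi(s,a)=\max_i\big((1-s)a_{0i}+sa_{1i}\big)-\omega. \tag{4.1}
$$
Let $a(s)$ be the resulting selection, and put $\psi(s)=\max_i a_{0i}(s)$. Then $\psi(0)<\omega+\varepsilon$. If $\psi(1)\le\omega+\varepsilon$, take $s=1$. Otherwise take $s\in(0,1)$ with $\psi(s)=\omega+\varepsilon$. In both cases, an index $i$ attaining $\psi(s)$ satisfies $a_{0i}(s)\le\omega+\varepsilon$ and $a_{1i}(s)<\omega+\varepsilon$.

Let $x_\varepsilon$ have image $a(s)$, and let $z_\varepsilon$ maximize $\xi_0$ on $F(x_\varepsilon,y_i)$. Then
$$
z_\varepsilon\le(\omega+\varepsilon)e,\qquad \xi_0(z_\varepsilon)>m_{\xi_0}(x_\varepsilon)-\varepsilon. \tag{4.2}
$$
A cluster point $(x,z)\in G$, as $\varepsilon\to0$, satisfies $z\le\omega e$ and $\xi_0(z)=m_{\xi_0}(x)$. The last equality gives $z\in\Gamma(F)$. □

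Fixed-point arguments are a standard route to inclusions without a hull on convex sets; see, for example, [14]. We apply one to mixtures of points of $Y$, and then estimate the cost of returning to a single point.

**Theorem 4.2.** *Suppose that $\zeta\in S$ and $k\ge1$ satisfy*
$$
c\le k\zeta(c)e\quad\forall c\in C. \tag{4.3}
$$
*Then $K_1(C,e)\le k$.*

*Proof.* Let $F$ be admissible of width at most $\omega$. Fix $\varepsilon>0$ and a finite set $\Xi\subset S$ containing $\zeta$. Take $y_1,\dots,y_n$ from Lemma 3.4(b) for $\zeta$. By Lemma 3.5(a), we can apply Lemma 3.6 with $T=\Delta_n$ and
$$
P=\{(h_\xi(x,y_i))_{\xi\in\Xi,\,i\le n}:x\in X\},\qquad
\varphi(\nu,a)=\max_{\xi\in\Xi}\sum_i\nu_ia_{\xi i}-\omega. \tag{4.4}
$$
Let $a(\nu)$ be the selection. Assign to $\nu$ the set of maximizers of $\nu'\mapsto\sum_i\nu'_ia_{\zeta i}(\nu)$ on $\Delta_n$. Theorem 2.3 gives a fixed point $\nu$ of this assignment.

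Let $x$ have image $a(\nu)$, let $z_i$ maximize $\zeta$ on $F(x,y_i)$, and put $p=\sum_i\nu_iz_i$. Then
$$
\xi(p)<\omega+\varepsilon\quad\forall\xi\in\Xi,\qquad \zeta(p)>m_\zeta(x)-\varepsilon. \tag{4.5}
$$
By the width bound, the point $y'$ in (3.5) satisfies $F(x,y')\subset p-\omega e+C$. Lemma 2.2 therefore gives $z\in\operatorname{Max}F(x,Y)$ with $c:=z-p+\omega e\in C$. By (4.5), $\zeta(c)\le\omega+\varepsilon$. Using (4.3), we obtain
$$
\xi(z)=\xi(p)-\omega+\xi(c)\le k\omega+(k+1)\varepsilon\quad\forall\xi\in\Xi. \tag{4.6}
$$
As $\Xi$ and $\varepsilon$ vary, the bounds in (4.6) define closed subsets of the compact set $\Gamma(F)$ with the finite intersection property. By (2.1), a common point satisfies $z\le k\omega e$. □

**Corollary 4.3.** *If $\dim Z=d<\infty$, then $1\le K_r(C,e)\le d$ for every $r\ge1$.*

*Proof.* Example 3.3 gives the lower bound, and Theorem 4.1 covers $d=1$. For $d\ge2$, the set $S$ is compact and convex of dimension $d-1$. Let $\zeta$ be its centroid. By Theorem 2.4, $d\zeta-\xi$ is nonnegative on $C$ for every $\xi\in S$. By (2.1), this is (4.3) with $k=d$. Finally, $K_r\le K_1$. □

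## 5. Lower Bounds for Set-Valued Mappings

In this section, unless another space is named, $Z=\mathbb R^d$ with $d\ge2$, $C=\mathbb R^d_+$, and $e=(1,\dots,1)$. The unit vectors are $e_1,\dots,e_d$.

By a *segment mapping* we mean a continuous admissible mapping on a product of two polytopes that is above-$C$-convex in $x$ and below-$C$-concave in $y$, and whose values are points or segments parallel to $e$.

We use the following consequence of separation, familiar from Blackwell's work on vector payoffs [15]. For a nonempty compact convex $P\subset\mathbb R^d$,
$$
P\cap(-C)\ne\emptyset\iff\min_{z\in P}\langle\xi,z\rangle\le0\quad\forall\xi\in\Delta_d. \tag{5.1}
$$

Condition (iii) concerns every point of $M(F)$. The first lemma lets us work with a single point instead.

**Lemma 5.1.** *Let $A$ be a nonempty finite set, $Y$ a polytope, and $f,g:\Delta_A\times Y\to\mathbb R^d$ continuous functions with $g-f\in[0,\omega]e$. Let $\gamma>0$ and $r\ge1$. Assume that:*

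(a) *the coordinates of $f(\mu,y)$ are concave in $y$, and those of $g(\mu,y)$ are convex in $\mu$;*

(b) *for every $y$, some $\mu$ satisfies $f(\mu,y)\le0$;*

(c) *$f(\cdot,y_0)=0$ for some $y_0\in Y$;*

(d) *$\max_i z_i\ge\gamma$ for every $z\in\operatorname{co}_r\Gamma(g)$.*

*Then, for every $\gamma'<\gamma$, there is a segment mapping $F$ of width at most $\omega$ such that*
$$
M(F)+\gamma'e\not\subset\operatorname{co}_r\Gamma(F)+C. \tag{5.2}
$$
*If* (b) *also holds for $g$, then $F$ satisfies* (iv).

*Proof.* Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\gamma>\gamma'+\varepsilon$. Let $L$ bound the absolute values of all coordinates of $f$ and $g$. Put
$$
R=2(L+\gamma+1)/\varepsilon,\qquad c^j=R(e-e_j),\qquad D=\varepsilon\Delta_d\cup\{c^1,\dots,c^d\}. \tag{5.3}
$$
Let $X$ be the polytope of all $x=(\tau\mu,\tau\beta,(1-\tau)\rho)$ with $\tau\in[0,1]$, $\mu\in\Delta_A$, and $\beta,\rho\in\Delta_d$. Define
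$$
b(x)=\varepsilon\tau\beta+(1-\tau)\sum_j\rho_jc^j,\qquad
F(x,y)=\tau[f(\mu,y),g(\mu,y)]+b(x), \tag{5.4}
$$
where the brackets denote a segment.

The function $b$ is linear. Both endpoints of $F$ are continuous, also at $\tau=0$, because $f$ and $g$ are bounded. The lower endpoint is concave in $y$. The upper endpoint is convex in $x$, because the positively homogeneous extension of a convex function on $\Delta_A$ is convex. Hence $F$ is continuous, below-$C$-concave in $y$, and above-$C$-convex in $x$. Its width is at most $\omega$, and its values lie in $Re-C$.

To verify (iii), let $N=\bigcup_y\operatorname{Min}_wF(X,y)$. Taking $\tau=1$ and using (b), or taking $\tau=0$, we see that
$$
D\subset F(X,y)+C=\operatorname{Min}_wF(X,y)+C\quad\forall y\in Y. \tag{5.5}
$$
By (c), $F(X,y_0)$ contains $D$ and lies in $\{z\ge0:\sum_i z_i\ge\varepsilon\}$. On this set, each point of $\varepsilon\Delta_d$ minimizes the coordinate sum, and $c^j$ minimizes the $j$th coordinate. Therefore $D\subset N$.

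Conversely, let $z\in N$. If some $z_j\le0$, then $z\le c^j$. Otherwise put $z'=\varepsilon z/\sum_i z_i\in D$. By (5.5) and the weak minimality of $z$, we cannot have $z'\ll z$. Hence $\sum_i z_i\le\varepsilon$ and $z\le z'$.

We have shown that $D\subset N\subset D-C$. Consequently $M(F)=\operatorname{Max}D$, and (5.5) gives (iii). The point $v=(\varepsilon/d)e$ is maximal in $D$, since each $c^j$ has a zero coordinate. Thus $v\in M(F)$.

A weakly maximal point of $F(x,Y)$ is the upper endpoint of a value of $F$. It has the form $\tau z+b(x)$ with $z\in\Gamma(g)$. Hence every point of $\operatorname{co}_r\Gamma(F)$ lies above a point
$$
\tau z+(1-\tau)c,\qquad \tau\in[0,1],\quad z\in\operatorname{co}_r\Gamma(g),\quad c\in\operatorname{co}\{c^1,\dots,c^d\}. \tag{5.6}
$$
If $\tau\ge1-\varepsilon$, some coordinate of (5.6) is at least $(1-\varepsilon)\gamma$. If $\tau<1-\varepsilon$, the mean of its coordinates is at least $\varepsilon R/2-L>\gamma$. In either case some coordinate exceeds $\gamma'+\varepsilon$. So $v+\gamma'e\notin\operatorname{co}_r\Gamma(F)+C$.

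Finally, suppose that (b) holds for $g$, and let $h$ be continuous and increasing. Let $z^*\in F(x^*,y_0)$ minimize $h$ on $F(X,y_0)$. Then $b(x^*)\le z^*$. Given $y$, form $x_y$ from $x^*$ by keeping $\tau,\beta,\rho$ and choosing $\mu$ with $g(\mu,y)\le0$. Then $F(x_y,y)\subset z^*-C$, which proves (iv). □

In the main construction, the upper endpoint is raised when some coordinate approaches its largest possible value. An averaging argument shows that one coordinate can always be pushed into this range at a cost of order $1/d$ to the others. A rise of order $1/d$ pays this cost, so every weakly maximal point has a large coordinate.

**Theorem 5.2.** *Let $d\ge2$, $r\ge1$, and $0<\kappa<\lambda<1/r$. Suppose that*
$$
0<K<(\lambda-\kappa)\left(\frac{d(1/r-\lambda)}{1-\lambda}-\frac1{r\kappa}\right). \tag{5.7}
$$
*Then there are $\omega>0$ and a segment mapping $F$ of width at most $\omega$ that satisfies* (iv) *and violates* (1.2).

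*Proof.* Put
$$
\sigma=\frac\kappa{\lambda-\kappa},\qquad
\omega_0=\frac{1-\lambda}{d(\lambda-\kappa)},\qquad
\theta(\omega)=\frac{1-\omega/\sigma}{r}-\lambda. \tag{5.8}
$$
The right-hand side of (5.7) equals $\theta(\omega_0)/\omega_0$. We can therefore choose $\omega>\omega_0$ with $\theta:=\theta(\omega)>K\omega$, and then choose
$$
0<\eta<\min\{\theta-K\omega,\ \omega-\omega_0\}. \tag{5.9}
$$
Let $A\subset\Delta_d$ be a finite set such that every point of $\Delta_d$ is within $\ell^1$-distance $\eta$ of $A$. Consider the polytope
$$
Y=\big\{y=(y^a)_{a\in A}:\ y^a\in[0,1]^d,\ \langle a,y^a\rangle=\lambda\ \ \forall a\in A\big\}. \tag{5.10}
$$
For $\mu\in\Delta_A$, $y\in Y$, and $t\in[0,1]^d$, define
$$
\begin{gathered}
t(\mu,y)=\sum_a\mu_ay^a,\qquad q(y)=\eta\max_a\|y^a-\lambda e\|_\infty,\\
p(t)=\max\{0,\ \omega-\sigma(1-\max_i t_i)\},\\
f(\mu,y)=t(\mu,y)-(\lambda+q(y))e,\qquad g(\mu,y)=f(\mu,y)+p(t(\mu,y))e.
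\end{gathered} \tag{5.11}
$$
The functions $p$ and $q$ are convex, with $0\le p\le\omega$ and $0\le q\le\eta$. This gives condition (a) of Lemma 5.1. Condition (c) holds with $y_0^a=\lambda e$ for all $a$.

For (b), fix $y\in Y$ and $\xi\in\Delta_d$, and choose $a\in A$ with $\|\xi-a\|_1\le\eta$. Then
$$
\langle\xi,y^a-\lambda e\rangle=\langle\xi-a,y^a-\lambda e\rangle\le q(y). \tag{5.12}
$$
By (5.1), some $\mu$ satisfies $f(\mu,y)\le0$. For this $\mu$,
$$\max_i t_i(\mu,y)\le\lambda+\eta<r(\lambda+\theta)=1-\omega/\sigma.$$
Hence $p(t(\mu,y))=0$, and (b) holds for $g$ as well.

To obtain (d), we claim that
$$
g(\mu,y)\in\operatorname{Max}_w g(\mu,Y)\quad\Longrightarrow\quad \max_i t_i(\mu,y)>1-\omega/\sigma. \tag{5.13}
$$
Suppose that the inequality on the right fails, so that $p(t(\mu,y))=0$. By (5.10), the numbers
$$s_j=\sum_a\mu_aa_j(1-y^a_j),\qquad j=1,\dots,d,$$
have sum $1-\lambda$. Fix $j$ with $s_j\le(1-\lambda)/d$.

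We construct a better reply $\hat y$. If $a_j>\kappa$, let $\hat y^a=y^a$. If $a_j\le\kappa$, let
$$
\delta_a=\frac{a_j(1-y^a_j)}{\lambda-a_jy^a_j},\qquad
\hat y^a_j=1,\qquad \hat y^a_i=(1-\delta_a)y^a_i\quad(i\ne j). \tag{5.14}
$$
The denominator is at least $\lambda-\kappa$, and $\delta_a\in[0,1]$ because $a_j<\lambda$. Moreover,
$$\langle a,\hat y^a\rangle=a_j+(1-\delta_a)(\lambda-a_jy^a_j)=\lambda.$$
Thus $\hat y\in Y$.

Put $\hat t=t(\mu,\hat y)$ and $\alpha=\sum_{a:\,a_j\le\kappa}\mu_a\delta_a$. Then $\hat t\ge t(\mu,y)-\alpha e$, and
$$
\begin{aligned}
\alpha&\le\frac1{\lambda-\kappa}\sum_{a:\,a_j\le\kappa}\mu_aa_j(1-y^a_j),\\
\sigma(1-\hat t_j)=\sigma\sum_{a:\,a_j>\kappa}\mu_a(1-y^a_j)
&\le\frac1{\lambda-\kappa}\sum_{a:\,a_j>\kappa}\mu_aa_j(1-y^a_j).
\end{aligned} \tag{5.15}
$$
Adding gives $\alpha+\sigma(1-\hat t_j)\le s_j/(\lambda-\kappa)\le\omega_0$. Therefore $p(\hat t)\ge\omega-\omega_0+\alpha$, and
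$$
g(\mu,\hat y)-g(\mu,y)\ge(p(\hat t)-\alpha-\eta)e\ge(\omega-\omega_0-\eta)e\gg0. \tag{5.16}
$$
This proves (5.13).

Since $g+(\lambda+\eta)e\ge t\ge0$, every point of $\Gamma(g)+(\lambda+\eta)e$ is nonnegative and has a coordinate larger than $1-\omega/\sigma>0$. A convex combination of at most $r$ points has a weight of at least $1/r$. Hence
$$
\max_i z_i\ge\frac{1-\omega/\sigma}{r}-\lambda-\eta=\theta-\eta\quad\forall z\in\operatorname{co}_r\Gamma(g). \tag{5.17}
$$
By (5.9), Lemma 5.1 applies with $\gamma=\theta-\eta$ and $\gamma'=K\omega$. □

**Corollary 5.3.** *For all $d,r\ge1$,*
$$
(\sqrt d-1)^2\le K(d,1)\le d,\qquad \frac d{8r^2}-1\le K(d,r)\le d. \tag{5.18}
$$
*In particular, $K(d,1)/d\to1$ as $d\to\infty$.*

*Proof.* Corollary 4.3 gives the upper bounds and the case $d=1$. Let $d\ge2$. For $r=1$, the right-hand side of (5.7) is $(\lambda-\kappa)(d-1/\kappa)$. Take $\kappa=d^{-1/2}$ and let $\lambda\uparrow1$. For general $r$, the choice $\lambda=1/(2r)$, $\kappa=1/(4r)$ gives
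$$K(d,r)\ge\frac d{4r(2r-1)}-\frac1r\ge\frac d{8r^2}-1. \qquad\square$$

The lower bound $(\sqrt d-1)^2$ exceeds $1$ only for $d\ge5$. The following example shows that Theorem 4.1(b) already fails in dimension three.

**Example 5.4.** Let $d=3$. For each permutation $\pi=(i,j,k)$ of $(1,2,3)$, define $u^\pi:\Delta_3\to[-6,5]^3$ by
$$
u^\pi_i(\mu)=\mu_j+\mu_k-\frac{\mu_i}{12},\qquad
u^\pi_j(\mu)=5\mu_k-4\mu_i,\qquad
u^\pi_k(\mu)=-4\mu_i-3\mu_j-6\mu_k. \tag{5.19}
$$
Let $Y=\{\nu\in\mathbb R^6_+:\sum_\pi\nu_\pi\le1\}$, and put
$$
f(\mu,\nu)=\sum_\pi\nu_\pi u^\pi(\mu),\qquad g(\mu,\nu)=f(\mu,\nu)+12\big(\max_\pi\nu_\pi\big)e. \tag{5.20}
$$
Conditions (a) and (c) of Lemma 5.1 hold, with $\omega=12$ and $y_0=0$.

To check (b), let $\xi=(a,b,c)\in\Delta_3$. By symmetry we may assume that $a\ge b\ge c$. Take $\mu=(4a,b,0)/(4a+b)$. Dropping the term $-\mu_i/12$ gives the following bounds.

| $\pi$ | Upper bound for $(4a+b)\langle\xi,u^\pi(\mu)\rangle$ |
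|---|---|
| $(1,2,3)$ | $-15ab-c(16a+3b)$ |
| $(1,3,2)$ | $-15ab-6b^2-c(16a-5b)$ |
| $(2,1,3)$ | $-c(12a+4b)$ |
| $(2,3,1)$ | $20ac-4bc-24a^2$ |
| $(3,1,2)$ | $4ac+bc-7ab-6b^2$ |
| $(3,2,1)$ | $4ac+bc+17ab-24a^2$ |

All six are nonpositive. Thus $\langle\xi,f(\mu,\nu)\rangle\le0$ for every $\nu$, and (5.1) gives (b).

Next we locate $\Gamma(g)$. If $\nu$ is not a unit vector and $\nu_\pi$ is its largest coordinate, then
$$
g(\mu,\nu)\le u^\pi(\mu)+\big(11(1-\nu_\pi)+12\nu_\pi\big)e\ll u^\pi(\mu)+12e. \tag{5.21}
$$
So every weakly maximal point of $g(\mu,Y)$ has the form $u^\pi(\mu)+12e$.

Suppose that $u=u^\pi(\mu)\le0$. By symmetry, assume that $\pi$ begins with $1$ and that $\mu_3\ge\mu_2$. Then $s:=\mu_2+\mu_3\le\mu_1/12$, and $u_3\le-4\mu_1+5s$. Compare $u$ with $u'=u^{(2,1,3)}(\mu)$.

- We have $u'_1=5\mu_3-4\mu_2>0\ge u_1$ if $\mu_3>0$. If $\mu_3=0$, then $u'_1=0>-1/12=u_1$.
- We have $u'_2=\mu_1+\mu_3-\mu_2/12>0\ge u_2$.
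- We have $u'_3\ge-3\mu_1-6s>-4\mu_1+5s\ge u_3$, because $\mu_1>11s$.

Thus $u\ll u'$, and $u+12e$ is not weakly maximal.

Every point of $\Gamma(g)$ therefore has a coordinate larger than $12$. Since $\Gamma(g)$ is compact by Lemma 3.4, condition (d) holds with $r=1$ and some $\gamma>12$. Lemma 5.1 now yields $K(3,1)>1$.

**Corollary 5.5.**

(a) *$K(d,1)=1$ if and only if $d\le2$.*

(b) *For the positive semidefinite cone $C$ in the space of real symmetric $n\times n$ matrices, $(\sqrt n-1)^2\le K_1(C,I)\le n$.*

(c) *Let $Z=\ell^\infty$ with its positive cone and $e=(1,1,\dots)$. For every $r\ge1$ and every $\omega>0$, there is an admissible $F$ of width at most $\omega$ with $M(F)+e\not\subset\operatorname{co}_r\Gamma(F)+C$.*

*Proof.* Let $T:\mathbb R^d\to Z$ be linear, with $T(1,\dots,1)=e$ and $T^{-1}(C)=\mathbb R^d_+$. In both spaces, $z\gg0$ means that $z\ge\varepsilon e$ for some $\varepsilon>0$. Hence $T$ is injective, and it preserves and reflects both $\le$ and $\ll$. Composition with $T$ preserves admissibility and width, and it commutes with $M$ and $\Gamma$. Therefore $K_r(C,e)\ge K(d,r)$.

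For (a), embed $\mathbb R^3$ in $\mathbb R^d$, $d\ge3$, by repeating a coordinate, and use Examples 3.3 and 5.4 and Theorem 4.1(b).

For (b), the diagonal embedding and Corollary 5.3 give the lower bound. The upper bound is Theorem 4.2 with $\zeta=\operatorname{tr}/n$ and $k=n$.

For (c), periodic repetition embeds every $\mathbb R^d$ in $\ell^\infty$. By Corollary 5.3, $K_r(C,e)=\infty$. Take a mapping that violates (1.2) with $K=1/\omega$, and rescale it so that its width bound becomes $\omega$. □

**Remark 5.6.** The mappings of Theorem 5.2 are continuous on compact convex sets and satisfy conditions (i), (iii), and (iv) of [7, Theorem 4.9]. Hence above-$C$-concavity cannot be exchanged for below-$C$-concavity in that statement, even at the price of an error $o(d)\,\omega$. By Corollary 5.3, an error factor independent of $d$ requires convex combinations of at least a constant multiple of $\sqrt d$ points. We have not determined the exact value of $K(d,1)$ for $d\ge3$, or the order of $K(d,r)$ when $r$ grows with $d$.
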